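# Sharp Minimax Constants for Asynchronous Stochastic Convex Optimization with Martingale Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a $G$-Lipschitz convex function, in unrestricted dimension, from $N$ stochastic gradients that arrive with an arbitrary prescribed sequence of delays. The noise is a martingale difference of variance at most $\sigma^2$, and a minimizer lies within distance $R$ of the start. A scalar recursion turns the delays into a number $T$, and an online averaging method has error at most $GR/\sqrt{1+T}$. For quasigradient oracles, no randomized algorithm beats $GR/(\sqrt T+\sqrt2)$. This identifies the leading constant for every delay sequence.

For oracles whose means are subgradients up to an arbitrarily small tolerance, the method is within a factor $5/4$ of optimal on every sequence. For a constant delay $\tau\ge G^2/\sigma^2$, the minimax error of both classes is asymptotic to $R(\sigma+G\sqrt\tau)/\sqrt N$. When the quasigradient must be fixed at the moment a worker reads its point, a semidefinite program gives the sharp constant. Our lower bounds use history-dependent oracles. For i.i.d. oracles we obtain upper bounds only.

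## 1 Introduction

A server in an asynchronous system must decide what each late gradient is worth. Rennala SGD (Tyurin & Richtárik, 2023) throws stale gradients away. Ringmaster ASGD (Maranjyan et al., 2025) applies them in full up to a threshold. Both have time complexity of optimal order, so rates cannot say which policy is better, or whether a third beats both.

The paper *Sharper Characterization of the Global Maximizers in Bilinear Programming with Applications to Asynchronous Gradient Descent*, cited as [SC], proposes a finer comparison. It treats the delay sequence as an input and asks for the best gradient-independent stepsizes, including the hidden constant. It also asks whether the discarding threshold should depend on the delays. For exact gradients of smooth nonconvex functions, it proves that Ringmaster is within a factor 2 of the optimum of a bilinear program.

That program optimizes one upper bound for one algorithm. We instead ask for **the smallest error that any algorithm can guarantee on a given delay sequence, with noise**. We answer this for Lipschitz convex objectives under the oracle models of Section 3.1. We do not settle the smooth nonconvex case.

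### 1.1 Our Contributions

♠ **An Online Method with Explicit Weights.** The server takes a gradient step from the *stale* point and averages the result with its current point. The stepsize, averaging weight and discarding threshold have closed forms that use only past delays (Theorem 4.1).

♣ **Matching Lower Bounds for Every Delay Sequence.** For quasigradient oracles, the method has the optimal leading constant, even among randomized algorithms that know all future delays. For subgradient oracles with arbitrarily small tolerance, it loses at most a factor $5/4$, and asymptotically nothing for a constant delay $\tau\ge G^2/\sigma^2$ (Theorems 4.2 and 5.1).

♦ **A Convex Program, and the Cost of Discarding.** For quasigradients fixed at read time, a semidefinite program determines the sharp constant (Theorem 4.3). With equally fast workers, methods that use only fresh batches can need nearly $3/2$ times as many gradients as necessary (Theorem 5.3).

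## 2 Related Works

### 2.1 Asynchronous Methods

Delayed subgradient methods were analyzed by Nedić et al. (2001), Langford et al. (2009) and Agarwal & Duchi (2011). Mishchenko et al. (2022) and Koloskova et al. (2022) handle arbitrary delays. The closest lower bounds are those of Woodworth et al. (2018), in terms of the depth and size of a dependency graph, and those of Tyurin & Richtárik (2023) and Tyurin (2025), in terms of computation times. They hold up to universal constants. Begunov & Tyurin (2026) show that even synchronous methods are often optimal up to a logarithm.

Mixing a stale local model into the server's model is the idea of FedAsync (Xie et al., 2019). Our contribution is the choice of weights and the proof of their optimality.

### 2.2 Exact Constants and Lower Bounds

Without noise or delay, the minimax error is $GR/\sqrt{N+1}$ (Nemirovski & Yudin, 1983; Drori & Teboulle, 2016). For serial nonconvex SGD, Drori & Shamir (2020) determine the constant within a factor $2\sqrt2$.

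We borrow three techniques:

- Random rotations handle randomized algorithms (Woodworth & Srebro, 2016; Carmon et al., 2020).
- Noise can hide the coordinates of a hard function (Arjevani et al., 2023).
- Multipliers of orthogonality constraints define a fixed-step method (Drori & Taylor, 2020).

## 3 The Minimax Error of a Delay Sequence

### 3.1 The Optimization Problem

Fix $G,R>0$, $\sigma\ge0$, $N\ge1$ and integer delays $0\le\delta^k\le k$ for $k<N$. Put
$$r_k:=k-\delta^k,\qquad \lambda:=\sigma^2/G^2 .$$
The objective $f:\mathbb R^d\to\mathbb R$ is convex and $G$-Lipschitz. It has a designated minimizer $x^*$ with $\|x^*\|\le R$, and $f^*:=f(x^*)$.

The $k$-th arrival $g_k$ answers a query $q_k$. An *algorithm* chooses $q_k$ as a measurable function of a random seed and of $g_0,\dots,g_{r_k-1}$. Its output $\hat x$ may use all $N$ answers. It may know $G,R,\sigma,d$ and the whole delay sequence.

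**Definition 3.1** (Oracles). An oracle draws $g_k$ given $q_0,\dots,q_k$ and its own earlier draws. Let $\mathcal F_k$ be generated by the seed and the draws before arrival $k$, and let $\bar g_k:=\mathbb E[g_k\mid\mathcal F_k]$. We always require
$$\|\bar g_k\|\le G,\qquad \mathbb E\big[\|g_k-\bar g_k\|^2\mid\mathcal F_k\big]\le\sigma^2 .$$
For a tolerance $\beta\ge0$, consider the inequality
$$f(x)\ge f(q_k)+\langle\bar g_k,x-q_k\rangle-\beta. \tag{1}$$

- A **subgradient oracle** satisfies (1) for all $x$.
- A **quasigradient oracle** satisfies (1) for $x=x^*$.
- An oracle of either kind is **frozen** if $\bar g_k$ is $\mathcal F_{r_k}$-measurable.

The quasigradient condition goes back to Ermoliev (1983). It is the inequality used in the classical analysis of the subgradient method. The usual i.i.d. oracle is a frozen subgradient oracle with $\beta=0$, so it belongs to every class.

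The *minimax error* of a class is
$$\mathcal E:=\lim_{\beta\downarrow0}\ \sup_d\ \inf_{\text{algorithm}}\ \sup_{f,\,x^*,\,\text{oracle}}\ \mathbb E f(\hat x)-f^*. \tag{2}$$
We write $\mathcal E_S$ and $\mathcal E_Q$ for the two kinds, and $\mathcal E_S^{\rm fr}$ and $\mathcal E_Q^{\rm fr}$ for their frozen subclasses. Clearly $\mathcal E_S^{\rm fr}\le\mathcal E_S\le\mathcal E_Q$ and $\mathcal E_S^{\rm fr}\le\mathcal E_Q^{\rm fr}\le\mathcal E_Q$.

### 3.2 The Clock of a Delay Sequence

**Definition 3.2** (Clock). For $M\ge0$, define three functions.

| Range of $M$ | $H(M)$ | weight $p(M)$ | step $\eta(M)$ |
|---|---|---|---|
| $M<(1+\lambda)^{-2}$ | $\dfrac1{1+\lambda}$ | $1$ | $\dfrac1{1+\lambda}$ |
| $(1+\lambda)^{-2}\le M<1$ | $M+\dfrac{(1-\sqrt M)^2}{\lambda}$ | $\dfrac{1-\sqrt M}{\lambda\sqrt M}$ | $\sqrt M$ |
| $M\ge1$ | $M$ | $0$ | $1$ |

The middle range is empty if $\lambda=0$. The *clock* is
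$$T_0:=0,\qquad M_k:=T_k-T_{r_k},\qquad T_{k+1}:=T_{r_k}+H(M_k),\qquad T:=T_N . \tag{3}$$

The function $H$ is continuous, nondecreasing and $1$-Lipschitz, with $H(M)\ge M$. Hence the increments $m_k:=T_{k+1}-T_k$ are nonnegative. In each range $p\in[0,1]$, and substitution gives
$$H(M)=(1-p)M+p(2\eta-\eta^2)-\lambda p^2\eta^2. \tag{4}$$

**Some intuition.** Scale so that each mean gradient has norm at most $1$ and must have inner product at least $1$ with $q_k-x^*$. The clock measures the squared length of the part of $x^*$ already learned. If it advances by $M$ during a computation, the gradient can obtain inner product $\sqrt M$ from directions learned in the meantime. Only the remainder $1-\sqrt M$ must be new. Seen through the noise, this remainder advances the clock by $(1-\sqrt M)^2/\lambda$.

### 3.3 Some Key Lemmas

The proofs are in Appendix A. The first lemma reduces all algorithms to those that stay in the span of their answers.

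**Definition 3.3** (Span Adversary). A *span adversary of value $\varepsilon$* consists of an objective and an oracle on some $\mathbb R^\ell$ with these properties:

- The objective $f_0$ is convex and $G$-Lipschitz, with $\min f_0=f_0(y^*)=0$ and $\|y^*\|\le R$.
- The answers $y_k$ lie in a fixed finite set $\mathcal Y$.
- With $V_j:=\operatorname{span}(y_0,\dots,y_{j-1})$, the oracle satisfies Definition 3.1 with $\beta=0$ whenever each query $q_k$ lies in $V_{r_k}$.
- In every such run, $f_0\ge\varepsilon$ on $V_N$.

**Lemma 3.4** (Rotation). *In each of the four classes, a span adversary of value $\varepsilon$ implies $\mathcal E\ge\varepsilon$.*

We use two families of adversaries.

**Definition 3.5** (Configuration). A *configuration* consists of Euclidean vectors $z$ and $a_k,\xi_k$ for $k<N$. With $b_k:=a_k+\xi_k$, they satisfy:

1. $\|a_k\|\le1$ and $\langle a_k,z\rangle\ge1$.
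2. The $\xi_k$ are orthogonal to each other and to $z$, and $\|\xi_k\|^2\le\lambda$.
3. $a_k\perp b_j$ for $j<r_k$.
4. $a_k\perp\xi_j$ for $j\ge k$.

It is *frozen* if condition 4 holds for all $j\ge r_k$.

**Lemma 3.6.** *Every configuration gives $\mathcal E_Q\ge GR/\sqrt{1+\|z\|^2}$. A frozen one gives the same bound for $\mathcal E_Q^{\rm fr}$.*

**Lemma 3.7** (Sorted Weights). *Let $v_1\ge\dots\ge v_L>0$ with $\|v\|_2\le G$. Let $n_0,\dots,n_{N-1}$ be nonnegative integers, and put $P_k:=(L-\sum_{j=r_k}^{k-1}n_j)_+$. Suppose that for each $k$, either $n_k\ge P_k$, or the last $P_k$ weights all equal $v_L$ and*
$$v_L^2P_k(P_k-n_k)\le\sigma^2n_k .$$
*Then $\mathcal E_S\ge R\|v\|_1/\sqrt{L+\sum_kn_k}$. If all weights are equal and $(r_k)$ is nondecreasing, the bound holds for $\mathcal E_S^{\rm fr}$.*

**Corollary 3.8.** *Let $c_k\ge0$ and $u_k:=(1-\sum_{j=r_k}^{k-1}c_j)_+$. Suppose $c_k\ge u_k^2/(\lambda+u_k)$ whenever $u_k>0$. Then $\mathcal E_S\ge GR/\sqrt{1+\sum_kc_k}$. If $(r_k)$ is nondecreasing, the bound holds for $\mathcal E_S^{\rm fr}$.*

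## 4 Main Results

### 4.1 Presentation of the Method

> **Algorithm 1: Asynchronous averaging with target $\varepsilon$.**
>
> Start from $x^0=y^0=0$ and $A_0=T_0=0$. Workers always read the current iterate, so $q_k=x^{r_k}$.
>
> When $g_k$ arrives, let $r=r_k$, $p=p(M_k)$ and $\eta=\eta(M_k)$. Update the clock by (3) and set
> $$x^{k+1}=(1-p)\,x^k+p\Big(x^{r}-\frac{\varepsilon\eta}{G^2}\,g_k\Big),$$
> $$y^{k+1}=(1-p)y^k+p(y^r+\eta x^r),\qquad A_{k+1}=(1-p)A_k+p(A_r+\eta).$$
>
> Output $\hat x=(y^N+x^N)/(A_N+1)$.

The pair $(y^k,A_k)$ only maintains a weighted average of the iterates. The server keeps one saved state per worker.

**Theorem 4.1** (Upper Bound; Proof in Appendix B.1). *For every delay sequence and every quasigradient oracle with tolerance $\beta$, if $1+T\ge G^2R^2/\varepsilon^2$ then Algorithm 1 satisfies $\mathbb Ef(\hat x)-f^*\le\varepsilon+\beta$.*

The condition on $T$ is an online stopping rule. A gradient is discarded exactly when the clock has advanced by at least $1$ during its computation, so the threshold depends on the delays. When $\sigma=0$, the method accepts a gradient only if nothing was accepted since its read. This is the acceptance rule of Ringmaster with threshold $1$, the method studied in [SC].

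### 4.2 The Method Is Optimal

**Theorem 4.2** (Minimax Error; Proof in Appendix B.2). *For every delay sequence and all $G,R>0$ and $\sigma\ge0$:*

*(a) For quasigradient oracles,*
$$\frac{GR}{\sqrt T+\sqrt2}\ \le\ \mathcal E_Q\ \le\ \frac{GR}{\sqrt{1+T}} .$$

*(b) For subgradient oracles,*
$$\frac45\cdot\frac{GR}{\sqrt{1+T}}\ \le\ \mathcal E_S\ \le\ \frac{GR}{\sqrt{1+T}} .$$
*If $(r_k)$ is nondecreasing, (b) also holds for $\mathcal E_S^{\rm fr}$.*

Part (a) determines $GR/\mathcal E_Q$ up to an additive $\sqrt2$. Thus $\mathcal E_Q\sim GR/\sqrt T$ as $T\to\infty$, uniformly over delays, numbers of workers and noise levels.

### 4.3 Frozen Oracles

Let $Z$ be the minimum of $\|z\|^2$ over frozen configurations. All constraints are linear in the Gram matrix, so this is a semidefinite program of order $2N+1$. It is feasible: take orthonormal $a_k$, $\xi_k=0$ and $z=\sum_ka_k$.

**Theorem 4.3** (Frozen Quasigradients; Proof in Appendix B.3). *For every delay sequence,*
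$$\frac{GR}{\sqrt{1+Z}}\le\mathcal E_Q^{\rm fr}\le\frac{GR}{\sqrt Z},\qquad\text{and}\qquad Z\ge\frac{N^2}{N(1+\lambda)+2\sum_k\delta^k}.$$
*The upper bound is approached by methods whose queries are fixed linear combinations of the available answers.*

## 5 Application to Asynchronous SGD

The proofs are in Appendix C.

### 5.1 Equally Fast Workers

The *Cyclic Staircase* of [SC], with $\tau+1$ workers, has $\delta^k=\min\{k,\tau\}$.

**Theorem 5.1** (Constant Delay). *On the Cyclic Staircase with $\tau\sigma^2\ge G^2$, we have $\mathcal E_S\le\mathcal E_Q\le R(\sigma+G\sqrt\tau)/\sqrt N$ for all $N$, and*
$$\lim_{N\to\infty}\sqrt N\,\mathcal E_S=\lim_{N\to\infty}\sqrt N\,\mathcal E_Q=R\,(\sigma+G\sqrt\tau).$$

### 5.2 Arbitrary Worker Speeds

**Corollary 5.2.** *Suppose each worker runs one computation at a time, and worker $i$ has delivered $N_i$ gradients. Whatever the order of arrivals, the stopping rule of Theorem 4.1 is met once*
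$$\sum_i\Big(\frac{\varepsilon\sqrt{N_i}}R-G\Big)_+^2>\sigma^2 .$$

If worker $i$ needs $h_i$ seconds per gradient, substituting $N_i=\lfloor t/h_i\rfloor$ gives a time bound with no hidden constant.

### 5.3 The Cost of Discarding

A *waiting method* fixes nonempty groups of arrivals $S_1,S_2,\dots$ in advance and ignores all other answers. Each group must arrive before any query of the next group is sent. A query may depend only on the seed and on earlier groups. Rennala SGD is an example. Let $\mathcal W$ denote (2) with the infimum restricted to waiting methods.

**Theorem 5.3.** *Consider the Cyclic Staircase with $\tau\ge1$.*

*(a) For quasigradient oracles with $\sigma^2=\tau G^2$,*
$$N\mathcal E_Q^2\le4\tau\,G^2R^2,\qquad \liminf_{N\to\infty}N\mathcal W_Q^2\ge\frac{6\tau^2}{\tau+6}\,G^2R^2 .$$

*(b) For frozen subgradient oracles with $\sigma^2=4\tau G^2$,*
$$N(\mathcal E_S^{\rm fr})^2\le(6\tau+1)\,G^2R^2,\qquad \liminf_{N\to\infty}N(\mathcal W_S^{\rm fr})^2\ge9\tau\,G^2R^2 .$$

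In both cases, the ratio of the two bounds tends to $3/2$ as $\tau\to\infty$.

**A caveat.** At this precision the oracle class matters. For large $\lambda$, Theorem 4.3 gives a smaller constant than Theorem 5.1. The tolerance in (2) also matters. With exact subgradients, a small random perturbation moves each query to a point of differentiability almost surely, which makes the oracle frozen. The sharp constant for i.i.d. oracles remains open.

## 6 Conclusion

For Lipschitz convex objectives with quasigradient oracles and martingale noise, one scalar recursion determines the value of every delay sequence, including its leading constant. The same recursion supplies stepsizes and a threshold that attain this value online. Three questions remain: the factor $5/4$ for subgradient oracles on general sequences, the constant for i.i.d. oracles, and the smooth nonconvex setting of [SC].

## A Omitted Proofs in Section 3

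### A.1 Proof of Lemma 3.4

Fix $\beta>0$, $\theta\in(0,1)$ and $0<\kappa\le\beta/(2G)$. Put $\rho:=R(1+\theta)/(1-\theta)$. Let $U$ be a uniformly random $d\times\ell$ matrix with orthonormal columns, and define
$$f(x):=\max\{\theta f_0(U^\top x),\ G(\|x\|-R)\},\qquad x^*:=Uy^* .$$
This function is convex and $G$-Lipschitz, with minimum $f(x^*)=0$. Since $f_0(U^\top x)\le G(\|x\|+R)$, the second term attains the maximum whenever $\|x\|\ge\rho$.

**The oracle.** Let $\tilde q_k$ be the projection of $U^\top q_k$ onto $V_{r_k}$. Pass $\tilde q_k$ to the adversary to obtain $y_k$. Then answer as follows.

- (a) If the second term attains the maximum at $q_k$, return $Gq_k/\|q_k\|$.
- (b) Otherwise, if $\|U^\top q_k-\tilde q_k\|\le\kappa$, return $\theta Uy_k$.
- (c) Otherwise, return the least-norm subgradient of $f$ at $q_k$.

For fixed $U$, the case is $\mathcal F_{r_k}$-measurable. Cases (a) and (c) return exact subgradients. In case (b), let $\bar y_k$ be the conditional mean of $y_k$. Then
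$$f(x)\ge\theta f_0(\tilde q_k)+\theta\langle\bar y_k,U^\top x-\tilde q_k\rangle\ge f(q_k)+\langle\theta U\bar y_k,x-q_k\rangle-2G\kappa .$$
This holds for all $x$ if the adversary returns subgradients, and for $x=x^*$ if it returns quasigradients. The norm bound, variance bound and frozen property are inherited. So the oracle is in the required class for every $U$.

**Case (c) is unlikely.** Write $q_N:=\hat x$ and $r_N:=N$. A *script* prescribes, for each $j<N$, a vector $y_j\in\mathcal Y$ and a label (a) or (b). Run the algorithm with the answers that the script prescribes, reading $0/\|0\|$ as $0$.

In this run, $q_k$ is a function of the seed and of the restriction of $U$ to the fixed space $V=V_{r_k}$. Given these, $U$ maps each unit vector of $V^\perp$ to a uniform unit vector of $(UV)^\perp$. The conditional expectation of $\operatorname{dist}(U^\top q_k,V)^2$ is therefore at most $\ell\|q_k\|^2/(d-\ell)$. By Markov's inequality,
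$$\mathbb P\big(\|q_k\|\le\rho,\ \operatorname{dist}(U^\top q_k,V)>\kappa\big)\le\frac{\ell\rho^2}{\kappa^2(d-\ell)} .$$
There are $(2|\mathcal Y|)^N$ scripts and $N+1$ indices. The union of these events thus has probability $o(1)$ as $d\to\infty$, uniformly over algorithms. Outside it, induction on $k$ shows that the real run follows a script and never enters case (c).

**The output.** Outside that union, if $\|\hat x\|\le\rho$ then $f(\hat x)\ge\theta(\varepsilon-G\kappa)$. If $\|\hat x\|>\rho$, then
$$f(\hat x)\ge G(\rho-R)\ge\theta GR\ge\theta f_0(0)\ge\theta\varepsilon .$$
Since $f\ge0$, averaging over $U$ gives an instance with expected error at least $(1-o(1))\theta(\varepsilon-G\kappa)$. Let $d\to\infty$, then $\kappa\to0$ and $\theta\to1$. $\square$

### A.2 Proof of Lemma 3.6

Let $\varepsilon:=GR/\sqrt{1+\|z\|^2}$, and add a unit vector $u$ orthogonal to the configuration. Set
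$$y^*:=\frac\varepsilon G(z+u),\qquad f_0(y):=|G\langle y,u\rangle-\varepsilon| .$$
Then $\|y^*\|=R$ and $f_0(y^*)=0$.

At arrival $k$, draw an independent uniform sign $\omega_k$. Let $O_\omega$ be the isometry that sends each $\xi_j$ to $\omega_j\xi_j$ and fixes their orthogonal complement. It fixes $z$ and $u$. Answer
$$y_k:=-G\,O_\omega b_k=-G(O_\omega a_k+\omega_k\xi_k).$$
By condition 4, $O_\omega a_k$ depends only on the signs with $j<k$, or with $j<r_k$ in the frozen case. So the conditional mean is $\bar y_k=-GO_\omega a_k$. Its norm is at most $G$, and the conditional variance is at most $\sigma^2$.

We have $f_0=\varepsilon$ on $V_N$, because $V_N\perp u$. By condition 3, $\bar y_k\perp V_{r_k}$. Hence for $q\in V_{r_k}$,
$$\langle\bar y_k,q-y^*\rangle=\varepsilon\langle a_k,z\rangle\ge\varepsilon=f_0(q).$$
This is a quasigradient span adversary of value $\varepsilon$, and Lemma 3.4 applies. $\square$

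### A.3 Proof of Lemma 3.7

Put $\ell:=L+\sum_kn_k$, $\zeta:=R/\sqrt\ell$ and $y^*:=(\zeta,\dots,\zeta)$. Define
$$f_0(y):=\max_{\pi}\sum_{i=1}^Lv_i\,\big(\zeta-y(\pi(i))\big)_+ ,$$
where $\pi$ ranges over injections $[L]\to[\ell]$ and $y(i)$ is the $i$-th coordinate. This function is convex and $G$-Lipschitz, with minimum $f_0(y^*)=0$.

The adversary maintains sets $\varnothing=C_0\subseteq C_1\subseteq\cdots$ with $|C_{k+1}|=|C_k|+n_k$, such that $y_k$ is supported on $C_{k+1}$. Every vector of $V_N$ then has at least $L$ zero coordinates, so $f_0\ge\zeta\|v\|_1$ on $V_N$.

**The mean.** A query $q\in V_{r_k}$ vanishes outside $C_{r_k}$. List coordinates in the following order:

1. those with $q(i)<0$, by increasing $q(i)$;
2. those in $C_k\setminus C_{r_k}$;
3. those outside $C_k$.

Let $\pi$ consist of the first $L$ entries. These carry the $L$ largest values of $\zeta-q(i)$, in nonincreasing order, and all these values are positive. Hence $\bar y_k:=-\sum_iv_ie_{\pi(i)}$ is a subgradient at $q$. The number $P$ of its nonzero coordinates outside $C_k$ is at most $P_k$, and they carry the last $P$ weights.

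**The noise.** If $P\le n_k$, return $\bar y_k$. Otherwise those $P$ weights equal $v_L$, and the hypothesis forces $n_k\ge1$. Choose $n_k$ of these coordinates uniformly, multiply them by $P/n_k$, and set the other $P-n_k$ to zero. The answer is unbiased, with variance $v_L^2P(P-n_k)/n_k\le\sigma^2$.

Form $C_{k+1}$ by adding the new support to $C_k$ and padding with the smallest unused indices. There are finitely many possible answers, so Lemma 3.4 proves the first claim.

**The frozen case.** Let $J_r$ be the set of the $L$ smallest indices outside $C_r$. Replace items 2 and 3 of the list by $J_{r_k}$. The resulting subgradient is determined at read time. As all weights are equal, it suffices to check that $|J_{r_k}\setminus C_k|\le P_k$.

Suppose $J_{r_k}\not\subseteq C_k$, and let $r_k\le j<k$. The padding indices at arrival $j$ lie in $J_{r_k}$, because they are the smallest available. The other new indices lie in $J_{r_j}\setminus C_j$. This set is contained in $J_{r_k}$, since $C_{r_j}\subseteq C_{r_k}\subseteq C_j$. Thus $C_k\setminus C_{r_k}\subseteq J_{r_k}$, which gives the claim. $\square$

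**Proof of Corollary 3.8.** Take $v_i=G/\sqrt L$ and $n_k=\lceil Lc_k\rceil$, so that $P_k\le Lu_k$. If $P_k>n_k$, then
$$P_k(P_k-n_k)\le L^2u_k(u_k-c_k)\le L^2\lambda c_k\le L\lambda n_k .$$
Lemma 3.7 gives the lower bound $GR/\sqrt{1+\sum_kc_k+N/L}$. Let $L\to\infty$. $\square$

## B Omitted Proofs in Section 4

### B.1 Proof of Theorem 4.1

Put $\gamma:=\varepsilon/G^2$, $D_k:=\mathbb E\|x^k-x^*\|^2$ and $e_k:=\mathbb Ef(x^k)-f^*$. Conditioning on $\mathcal F_k$ and using convexity of the squared norm,
$$D_{k+1}\le(1-p)D_k+p\,\mathbb E\|x^r-\gamma\eta\bar g_k-x^*\|^2+p^2\gamma^2\eta^2\sigma^2 .$$
By (1), the middle expectation is at most $D_r-2\gamma\eta(e_r-\beta)+\gamma^2\eta^2G^2$. Let $\Phi_k:=D_k+\gamma\varepsilon T_k$. Identity (4) then gives
$$\Phi_{k+1}\le(1-p)\Phi_k+p\Phi_r-2\gamma p\eta\,(e_r-\beta-\varepsilon).$$

Define nonnegative weights by $\mu_0=0$ and $\mu_{k+1}=(1-p)\mu_k+p(\mu_r+\eta\mathbf 1_{\{r\}})$. Then $A_k=\sum_j\mu_k(j)$ and $y^k=\sum_j\mu_k(j)x^j$. Induction on $k$ yields
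$$\Phi_k+2\gamma\sum_j\mu_k(j)(e_j-\beta-\varepsilon)\le R^2 .$$
Since $f$ is $G$-Lipschitz, $D_N\ge e_N^2/G^2\ge2\gamma(e_N-\varepsilon)+\gamma\varepsilon$. Therefore
$$2\gamma\sum_j(\mu_N+\mathbf 1_{\{N\}})(j)\,(e_j-\beta-\varepsilon)\le R^2-\gamma\varepsilon(1+T)\le0 .$$
Jensen's inequality concludes the proof. $\square$

### B.2 Proof of Theorem 4.2

The upper bounds follow from Theorem 4.1.

**Lower bound in (a).** For every $k$ there are $\alpha,\nu\ge0$ such that
$$\alpha^2+\nu^2=1,\qquad \alpha\sqrt{M_k}+\sqrt{(\lambda+\nu^2)m_k}\ge1. \tag{5}$$
In the last two ranges of Definition 3.2, take $\alpha=1$. In the first, take $\alpha=(1+\lambda)\sqrt{M_k}$. Then $\lambda+\nu^2=(1+\lambda)^2m_k$, and the sum in (5) equals $(1+\lambda)(M_k+m_k)=1$.

Note that $T\ge T_1>0$. Put
$$c:=1+\frac1{\sqrt T},\qquad K:=1+\sqrt T,\qquad \Delta_k:=K+c(T-T_k).$$
Then $1/c+1/K=1$ and $\Delta_0=(1+\sqrt T)^2$.

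Fix $z$ with $\|z\|^2=\Delta_0$. We build a configuration together with subspaces $\{0\}=W_0\subseteq W_1\subseteq\cdots$. Let $z_k$ be the component of $z$ orthogonal to $W_k$. We maintain
$$b_k\in W_{k+1},\qquad \|z_k\|^2=\Delta_k .$$
A vector is called *fresh* if it is orthogonal to everything introduced before it.

At step $k$, let $w:=z_{r_k}-z_k$. This vector lies in $W_k$, is orthogonal to $W_{r_k}$, and satisfies $\langle w,z\rangle=\|w\|^2=cM_k$. Let $\mu:=(1-\alpha\sqrt{M_k})_+$, take a fresh unit vector $e$, and set
$$a_k:=\frac{\alpha}{c\sqrt{M_k}}\,w+\frac{\mu}{\Delta_k}\,z_k+\frac{\nu}{\sqrt c}\,e .$$
Omit the first term if $M_k=0$. Then take a fresh $\xi_k$ with $\|\xi_k\|^2=\lambda$.

The three terms of $a_k$ are orthogonal to each other and to $W_{r_k}$. This gives condition 3, and also
$$\|a_k\|^2\le\frac1c+\frac1K=1,\qquad \langle a_k,z\rangle=\alpha\sqrt{M_k}+\mu\ge1 .$$
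Conditions 2 and 4 hold because each $\xi_k$ is fresh.

It remains to define $W_{k+1}$. The component $b$ of $b_k$ orthogonal to $W_k$ satisfies $\langle b,z\rangle=\mu$ and $\|b\|^2\ge(\lambda+\nu^2)/c$. If $\mu=0$, adjoining $b_k$ to $W_k$ leaves the distance to $z$ unchanged. Otherwise it lowers the squared distance by
$$\frac{\mu^2}{\|b\|^2}\le\frac{c\mu^2}{\lambda+\nu^2}\le cm_k=\Delta_k-\Delta_{k+1},$$
where we used (5).

If the new residual $z'$ still has $\|z'\|^2>\Delta_{k+1}$, also adjoin $z'+te'$ with $e'$ a fresh unit vector. This lowers the squared distance by $\|z'\|^4/(\|z'\|^2+t^2)$, so a suitable $t$ makes it exactly $\Delta_{k+1}$. The construction is complete, and Lemma 3.6 gives
$$\mathcal E_Q\ge\frac{GR}{\sqrt{1+(1+\sqrt T)^2}}\ge\frac{GR}{\sqrt T+\sqrt2}.$$

**Lower bound in (b).** Let $\kappa:=25/16$. For $0\le x<1$ and $u=1-x$, define
$$\varphi(x):=x+\frac{u^2}{\lambda+u}=1-\frac{\lambda u}{\lambda+u},$$
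and let $\varphi(x):=x$ for $x\ge1$. This function is nondecreasing. We claim that
$$\varphi(\kappa M)\le\kappa H(M)\qquad\text{for all }M\ge0. \tag{6}$$

- For $M\ge1$, both sides are equal.
- In the middle range, the inequality $1-x\le\frac54-\sqrt x$ gives $(1-\kappa M)_+\le\frac54(1-\sqrt M)$. Hence $\varphi(\kappa M)\le\kappa M+\kappa(1-\sqrt M)^2/\lambda$.
- In the first range, $H$ is constant and $\varphi$ is nondecreasing. So (6) follows from the case $M=(1+\lambda)^{-2}$.

By (6), the numbers $c_k:=\kappa m_k$ satisfy the hypothesis of Corollary 3.8. The resulting bound is $GR/\sqrt{1+\kappa T}\ge\frac45GR/\sqrt{1+T}$. $\square$

### B.3 Proof of Theorem 4.3

The lower bound is Lemma 3.6.

**Upper bound.** Let $\mathcal C$ be the set of Gram matrices of families $(z,a_k,\xi_k)$ that satisfy $\|z\|\le1$, $\|a_k\|\le1$, condition 2 and the frozen condition 4. This set is convex and compact. For a probability vector $w$ and real numbers $h_{kj}$, put
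$$\mathcal L:=\sum_k\Big(w_k\langle a_k,z\rangle-\sum_{j<r_k}h_{kj}\langle a_k,b_j\rangle\Big).$$
The infimum of $\mathcal L$ over $(w,h)$ is $\min_k\langle a_k,z\rangle$ if condition 3 holds, and $-\infty$ otherwise. Rescaling $z$ shows that $\max_{\mathcal C}\inf_{w,h}\mathcal L=Z^{-1/2}$.

For a continuous bilinear function on two convex sets, one of them compact, the two optimizations commute (Sion, 1958). So for every $\kappa>0$, some $(w,h)$ satisfies $\max_{\mathcal C}\mathcal L<Z^{-1/2}+\kappa$. By continuity, we may take all $w_k>0$. Use the method
$$q_k:=-\frac{R}{Gw_k}\sum_{j<r_k}h_{kj}g_j,\qquad \hat x:=\sum_kw_kq_k .$$

On any frozen instance, set $z=x^*/R$, $a_k=-\bar g_k/G$ and $b_k=-g_k/G$, with the inner product $\mathbb E\langle\cdot,\cdot\rangle$. The $\xi_k=b_k-a_k$ are martingale differences and $a_k$ is $\mathcal F_{r_k}$-measurable, so the Gram matrix lies in $\mathcal C$. By convexity and (1),
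$$\mathbb Ef(\hat x)-f^*\le\beta+\sum_kw_k\,\mathbb E\langle\bar g_k,q_k-x^*\rangle=\beta+GR\,\mathcal L\le\beta+GR(Z^{-1/2}+\kappa).$$

**The bound on $Z$.** In a frozen configuration, $\|b_k\|^2\le1+\lambda$. For $j<r_k$ we have $\langle b_k,b_j\rangle=0$. For $r_k\le j<k$ we have $\langle b_k,b_j\rangle=\langle a_k,a_j\rangle\le1$. Therefore
$$N^2\le\Big\langle\sum_kb_k,z\Big\rangle^2\le\|z\|^2\Big(N(1+\lambda)+2\sum_k\delta^k\Big).\qquad\square$$

## C Omitted Proofs in Section 5

### C.1 Proof of Theorem 5.1

**Upper bound.** Let $m:=(\sqrt\lambda+\sqrt\tau)^{-2}$. Since $\lambda\tau\ge1$, the number $\tau m$ lies in the middle range, and $H(\tau m)=(\tau+1)m$.

The map $(a,b)\mapsto b+H(a-b)$ is nondecreasing in both arguments on $\{a\ge b\}$. The inequality $T_k\ge(k-\tau)m$ is trivial for $k\le\tau$, so it follows for all $k$ by induction. As $\tau m\le1$, we get $1+T\ge Nm$. Theorem 4.2 gives the upper bound.

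**Lower bound.** Let $P:=\lceil\sqrt N\rceil$ and $L:=\tau+P$. Take $\tau$ weights equal to $\sqrt{(G^2-\sigma^2/P)/\tau}$, followed by $P$ weights equal to $\sigma/P$. For large $N$, they are positive and nonincreasing, with $\|v\|_2=G$.

Take $n_0=L$ and $n_k=1$ for $k\ge1$. Then $n_k\ge P_k$ for $k\le\tau$. For $k>\tau$, we have $P_k=P$ and $(\sigma/P)^2P(P-1)\le\sigma^2$. Lemma 3.7 gives
$$\mathcal E_S\ge R\,\frac{\sqrt{\tau(G^2-\sigma^2/P)}+\sigma}{\sqrt{N+2L-1}}=(1-o(1))\,\frac{R(\sigma+G\sqrt\tau)}{\sqrt N}.\qquad\square$$

### C.2 Proof of Corollary 5.2

Every arrival satisfies $\sqrt{H(M_k)}+\sqrt{\lambda m_k}\ge1$. In the last two ranges, this follows from $H(M)\ge M$. In the first, use $\sqrt{H}\ge1/(1+\lambda)$ and $m_k\ge\lambda/(1+\lambda)^2$.

The computations of worker $i$ do not overlap, so its values $H(M_k)=T_{k+1}-T_{r_k}$ sum to at most $T$. Let $t_i$ be the sum of its increments $m_k$. Cauchy–Schwarz gives $\sqrt T+\sqrt{\lambda t_i}\ge\sqrt{N_i}$. Since $\sum_it_i=T$,
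$$\sum_i\big(\sqrt{N_i/T}-1\big)_+^2\le\lambda .$$
If $T<G^2R^2/\varepsilon^2$, this contradicts the hypothesis. $\square$

### C.3 Proof of Theorem 5.3

The upper bounds follow from Theorems 5.1 and 4.3.

Consider a waiting method with group sizes $B_i$. At least $\tau$ arrivals separate consecutive groups, so
$$\sum_i(B_i+\tau)\le N+\tau. \tag{7}$$
Delete the ignored arrivals. The method becomes an algorithm for the shorter sequence in which $r_k$ is the total size of the earlier groups. This sequence $(r_k)$ is nondecreasing. An oracle for it extends to the original sequence by answering ignored queries with exact subgradients. There are finitely many groupings, and the proof of Lemma 3.4 works for all large $d$. It therefore suffices to treat each grouping separately.

**(a)** Here $\lambda=\tau\ge1$. A group of size $B$ advances the clock by $h_B$, where $h_0=0$ and $h_{j+1}=H(h_j)$. These numbers satisfy $h_j<1$ and $h_{j+1}-h_j\le(1-\sqrt{h_j})^2/\tau$.

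For $x<1$, let $I(x):=\int_0^x(1-\sqrt{u_+})^{-2}\,du$. The integrand is nondecreasing, and $h_{j+1}-1/\tau\le h_j$. Hence
$$I(h_{j+1}-1/\tau)-I(h_j-1/\tau)\le\frac1\tau,\qquad\text{so}\qquad I(h_B-1/\tau)\le\frac B\tau .$$
For $x=y^2$ with $0\le y<1$, we have $I(x)=2\big(\frac y{1-y}+\ln(1-y)\big)$. The convex function $1+I(x)-6x$ is smallest at $y=1-1/\sqrt6$, where it equals $4\sqrt6-8-\ln6>0$. Thus
$$h_B\le\frac{B+\tau+6}{6\tau}\le\frac{\tau+6}{6\tau^2}\,(B+\tau).$$
Sum over the groups using (7), and apply Theorem 4.2(a).

**(b)** Here $\lambda=4\tau$. Apply Corollary 3.8 with $c_k=u_k^2/(\lambda+u_k)$. Within a group, $u_k$ starts at $1$, and each arrival increases its reciprocal by $1/\lambda$. A group of size $B$ therefore contributes
$$\frac{B}{B+\lambda}\le\frac{B+\tau}{(\sqrt\lambda+\sqrt\tau)^2}=\frac{B+\tau}{9\tau}$$
to $\sum_kc_k$, where the inequality is Cauchy–Schwarz. By (7), the error is at least $GR/\sqrt{1+(N+\tau)/(9\tau)}$. $\square$
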